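\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Random timing of adaptation in Minority Games:\\ an entropy bound on the volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Minority Games in which each of $N$ agents reconsiders its choice of strategy independently with probability $1/M$ per round. Agents hold two strategies, the information is random and payoffs are linear. We prove a sum rule which expresses the volatility $\sigma^2$ through the fraction of time that agents spend on their lower-scoring strategy, and an entropy inequality which limits this fraction to one half on average. Both hold for every strategy table and initial condition, the sum rule up to an explicit error which vanishes as $M\to\infty$. For random strategies with correlation $\rho$ and $\alpha N$ information patterns, in the limit $N\to\infty$, $M/N\to\infty$, this gives $\sigma^2\le H+1-\rho\le1$ at every $\alpha$, where $H$ is the predictability. The regime of high volatility is therefore absent. In the same limit the fully anti-correlated game lies strictly below the random trading value $\sigma^2=1$ at every $\alpha$, which answers a question of Galla and Sherrington for $M\gg N$. At large $\alpha$ we obtain $\sigma^2=1-(1+15\rho)/(8\alpha)+o(1/\alpha)$, below the replica formula for every $\rho<1$.
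\end{abstract}

\section{Introduction}

The Minority Game (MG) \cite{CZ} asks how well a population of adaptive agents can share a resource without communicating. In each round $N$ traders see one of $P=\alpha N$ information patterns and buy or sell according to the best-scoring of their fixed strategies. Their collective loss is the volatility $\sigma^2$, normalised so that random trading gives $\sigma^2=1$. Adaptation does not always help. At small $\alpha$ agents who start without bias move in crowds, and $\sigma^2$ grows like $1/\alpha$ \cite{SMR,HC}. Biased starts \cite{HC} and decision noise \cite{CGGS} reduce these fluctuations.

Replica theory \cite{CMZe,CMZh} and generating functionals \cite{HC,CH} give the persistent order parameters of the game and locate a phase transition at a value $\alpha_c$. The volatility is harder, since it also depends on short-time behaviour. The usual formula for $\alpha>\alpha_c$ omits a term $\Delta$ which collects the covariances between different agents. It describes on-line learning well \cite{CH,MC}, but can fail badly for batch learning \cite{GS}.

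Galla and Sherrington \cite{SG,GS} traced this difference to the timing of adaptation, and showed that it is largest when the two strategies of an agent are anti-correlated. They also simulated a third timing, in which scores are updated in every round but each agent acts on them only with probability $1/M$. The oscillations of the batch game disappeared, and below $\alpha_c$ the volatility fell as $M$ increased. Above $\alpha_c$ it seemed to equal the on-line value, a conclusion repeated in the review \cite{GMZ}. One data set did not fit. For fully anti-correlated strategies and $M=10P$ the volatility near $\alpha=1$ lay slightly below one, and this seemed to persist for larger $M$. A note in \cite{GS} leaves open whether the effect is real. It would be surprising, because in that game the usual theory leaves nothing for the agents to gain over random trading when $\alpha>1$.

Mixtures of fast and slow agents \cite{MCZ} and other forms of desynchronisation \cite{MCS} have since been simulated. Random revision is also familiar in game theory as inertia. There it leads to a pure equilibrium when players account for their own effect on the payoff \cite{MAS}, which MG agents do not. We know of no analytical result for the volatility of the randomly timed game of \cite{GS}.

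In this paper we analyse that game rigorously, without assuming stationarity or ergodicity. Theorem~\ref{th:bound} bounds the volatility for an arbitrary strategy table and initial condition, provided revisions are rare enough. For random tables and $M\gg N\gg1$ it shows that the agents never do worse than random trading, however small $\alpha$ is. With uncorrelated strategies the bound is $\sigma^2\le1/2$ wherever the market is unpredictable. Theorem~\ref{th:strict} shows, in the same limit, that the fully anti-correlated game does strictly better than random trading at every $\alpha$. Theorem~\ref{th:large} computes the leading term of $\Delta$ at large $\alpha$ in this limit, for every strategy correlation $\rho<1$, and finds it to be negative.

The main step is to apply an entropy balance, a standard tool for non-equilibrium steady states \cite{Ruelle}, to the joint law of scores and strategies. Score updates cannot lower its entropy, so in the long run the revisions cannot raise it. This limits how often revisions lead to a switch, and the switches are the source of the fluctuations.

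\section{Model definitions}

Agent $i=1,\dots,N$ holds two strategies $R_{i,\pm1}\in\{-1,1\}^P$. Put $\omega_i=(R_{i,1}+R_{i,-1})/2$ and $\xi_i=(R_{i,1}-R_{i,-1})/2$. The two strategies differ on a fraction $\kappa_i=|\xi_i|^2/P$ of the patterns. For $y\in[-1,1]^N$ define the re-scaled bid, its mean square and the predictability by
\[
A^\mu(y)=\frac1{\sqrt N}\sum_j(\omega_j^\mu+\xi_j^\mu y_j),\qquad
\Sigma(y)=\frac1P\sum_{\mu=1}^PA^\mu(y)^2,\qquad
H=\min_{y\in[-1,1]^N}\Sigma(y).
\]

In round $\ell$ agent $i$ plays strategy $s_i(\ell)=\pm1$ and has score difference $q_i(\ell)$. Its preferred strategy is $u_i(\ell)=\sgn q_i(\ell)$, with $\sgn0=1$. The patterns $\mu(\ell)$ are independent and uniform, and
\begin{align}
q_i(\ell+1)&=q_i(\ell)-\frac{\Gamma\sqrt N}{M}\,\xi_i^{\mu(\ell)}A^{\mu(\ell)}(s(\ell)),\label{eq:score}\\
s_i(\ell+1)&=\begin{cases}u_i(\ell+1)&\text{with probability }\gamma=1/M,\\ s_i(\ell)&\text{otherwise.}\end{cases}\label{eq:revise}
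\end{align}
Here $M>1$, and the revisions in \eqref{eq:revise} are decided by independent coins. This is the randomly timed game of \cite{GS}. The initial state $(q(0),s(0))$ is arbitrary and may depend on the table. The constant $\Gamma>0$ only fixes the unit of $q$, so we may choose it freely.

The mean increment of $q$ in one round is $-v(s)/M$, where
\[
v(y)=Jy+h=\frac{\Gamma N}2\nabla\Sigma(y),\qquad
J_{ij}=\frac\Gamma P\,\xi_i\cdot\xi_j,\qquad
h_i=\frac\Gamma P\,\xi_i\cdot\sum_j\omega_j .
\]
We write $W$ for the off-diagonal part of $J$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Without an argument, $v$ means $v(s)$.

Let $\av{Z}_\tau=\tau^{-1}\sum_{\ell=1}^\tau\E Z(\ell)$, where the expectation is over patterns and revisions at a fixed table. We denote by $\av Z$ the limit along any sequence $\tau\to\infty$ for which the finitely many bounded averages in use converge. Every sequence has such a subsequence, so our results apply to all limit points. The observables are
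\[
\sigma^2=\av{\Sigma(s)},\qquad m_i=\av{s_i},\qquad d_i=\av{1_{s_i\ne u_i}} .
\]
Agent $i$ is frozen if $|m_i|=1$, and fickle otherwise. The fraction of frozen agents is $\phi$, and $\bar m$ is the mean of $|m_i|$ over the fickle agents (zero if there are none). Finally,
\begin{equation}\label{eq:Delta}
\sigma^2=\Sigma(m)+\frac1N\sum_i\kappa_i(1-m_i^2)+\Delta,\qquad
\Delta=\frac1{\Gamma N}\sum_{i\neq j}J_{ij}\big(\av{s_is_j}-m_im_j\big).
\end{equation}
The replica formula for the volatility is obtained by setting $\Delta=0$ \cite{CMZh,GS}.

\section{Entropy balance and sum rule for arbitrary strategies}

In this section $N$, $P$, $M$ and the table are fixed, and $\Gamma=1$.

\subsection{Entropy balance}

Write $s_{-i}$ for the strategies of all agents other than $i$, and put
\[
p_i(\ell)=\Pr\big[s_i(\ell)\ne u_i(\ell)\,\big|\,q(\ell),s_{-i}(\ell)\big],\qquad
\psi(p)=p\log\frac p{1-p},\quad\psi(0)=0 .
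\]
The function $\psi$ is convex on $[0,1)$, with $\psi''(p)=1/(p(1-p)^2)\ge27/4$.

\begin{lemma}\label{lem:entropy}
$\sum_i\av{\psi(p_i)}\le0$.
\end{lemma}

\begin{proof}
Let $S(\ell)$ be the Shannon entropy of $(q(\ell),s(\ell))$. Each increment of $Mq_i$ is an integer in $[-N,N]$. The state therefore takes at most $2^N(2N\ell+1)^N$ values, and $S(\ell)/\ell\to0$.

For fixed $\mu$ the score update is a bijection of the pairs $(q,s)$, since it translates $q$ by a vector which depends only on $s$. The pattern is independent of the state. Hence the entropy after the score update, conditional on $\mu(\ell)$, equals $S(\ell)$, and the unconditional entropy is at least $S(\ell)$.

Now carry out the revisions one agent at a time. Just before the turn of agent $i$, let $p$ be the probability that $s_i\ne u_i$ given the current $(q,s_{-i})$. Just afterwards this probability is $p'=(1-\gamma)p$. Let $S_2$ be the binary entropy. By the chain rule and concavity, the entropy changes by
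\[
\E[S_2(p')-S_2(p)]\ge-\E[(p-p')S_2'(p')]=\frac{\E\psi(p')}{M-1}.
\]
The later revisions leave $q$ and $s_i$ unchanged, and replace $s_{-i}$ by a function of $(q,s_{-i})$ and of independent coins. Thus $p_i(\ell+1)$ is a conditional expectation of $p'$. In particular it is at most $1-\gamma$, and $\E\psi(p')\ge\E\psi(p_i(\ell+1))$ by Jensen's inequality. We obtain
\[
S(\ell+1)-S(\ell)\ge\frac1{M-1}\sum_i\E\psi(p_i(\ell+1)),
\]
and the lemma follows by averaging over $\ell$.
\end{proof}

We draw two consequences. First, the time average of \eqref{eq:revise} gives $\av{u_i}=m_i$. A frozen agent thus has $d_i=\av{p_i}=0$ and $\av{\psi(p_i)}\ge\psi(0)=0$, so the lemma also holds with the sum restricted to fickle agents. For a fickle agent the two events $u_i=\pm\sgn m_i$ have time-averaged probabilities $(1\pm|m_i|)/2$. Each contributes $d_i/2$ to $\av{p_i}$, because $\av{u_i-s_i}=0$. Let $\bar d$ be the mean of $d_i$ over fickle agents. Pooling these agents and applying Jensen's inequality on each of the two events, we find
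\[
0\ge\sum_\pm\frac{1\pm\bar m}2\,\psi\Big(\frac{\bar d}{1\pm\bar m}\Big)
=\frac{\bar d}2\log\frac{\bar d^{\,2}}{(1-\bar d)^2-\bar m^2}.
\]
Hence $2\bar d\le1-\bar m^2$, that is,
\begin{equation}\label{eq:half}
\frac2N\sum_id_i\le(1-\phi)(1-\bar m^2).
\end{equation}

Secondly, define
\[
r=1-\frac2N\sum_id_i,\qquad
\epsilon^2=\frac1N\sum_i\big\langle\E[s_i\,|\,q,s_{-i}]^2\big\rangle .
\]
The number $\epsilon$ measures how well the choice of one agent can be guessed from the rest of the state. We have $\E[s_i|q,s_{-i}]=u_i(1-2p_i)$. Expansion about $p=1/2$ gives $\psi(p)\ge-(1-2p)+\frac{27}{32}(1-2p)^2$, so that Lemma~\ref{lem:entropy} implies
\begin{equation}\label{eq:reps}
r\ge\tfrac{27}{32}\,\epsilon^2 .
\end{equation}

\subsection{Persistent quantities}

That the mean strategies minimise $\Sigma$ is the starting point of the replica theory \cite{CMZe}. For random timing it follows from the usual argument for fictitious play in potential games \cite{MS}.

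\begin{lemma}\label{lem:persist}
We have $\Sigma(m)=H$ and $\lim_{\ell\to\infty}\frac M\ell\sum_i\E|q_i(\ell)|=-m\cdot v(m)\ge0$.
\end{lemma}

\begin{proof}
Let $y_\ell=\ell^{-1}\sum_{k<\ell}s(k)$. The process $Mq(\ell)+\ell v(y_\ell)$ is a martingale with bounded increments, so $\E|v(y_\ell)+Mq(\ell)/\ell|\to0$. The quantity $|q_i|-s_iq_i$ grows by a bounded amount in a score update and is reset to zero by a revision. Its expectation is therefore bounded in $\ell$. For a minimiser $y^*$ of $\Sigma$ it follows that
\[
\E\,v(y_\ell)\cdot(s(\ell)-y^*)=\frac M\ell\,\E\,q(\ell)\cdot(y^*-s(\ell))+o(1)\le o(1).
\]
Put $e_\ell=\E\Sigma(y_\ell)-H$. We have $y_{\ell+1}-y_\ell=(s(\ell)-y_\ell)/(\ell+1)$, and $\nabla\Sigma(y)\cdot(y^*-y)\le H-\Sigma(y)$ by convexity. Hence $(\ell+1)e_{\ell+1}\le\ell e_\ell+o(1)$ and $e_\ell\to0$. Jensen's inequality gives $\Sigma(m)=H$.

Minimality of $m$ on the cube implies $m\cdot v(m)=-\sum_i|v_i(m)|$ and $\Sigma(y)-H\ge(y-m)\cdot J(y-m)/N$. Thus $v(y_\ell)\to v(m)$ and $Mq(\ell)/\ell\to-v(m)$ in mean, which proves the second claim.
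\end{proof}

\subsection{Sum rule for the volatility}

Write $u'=u(\ell+1)$ and $s=s(\ell)$. Given these, the revisions change $N\Sigma/2$ on average by
\[
\gamma\,(u'-s)\cdot v+\frac{\gamma(1-\gamma)}2\sum_i\kappa_i(u_i'-s_i)^2+\frac{\gamma^2}2\,(u'-s)\cdot J(u'-s).
\]
The time average of this expression vanishes, since $\Sigma$ is bounded. Also $(1-\gamma)\av{(u'_i-s_i)^2}=4d_i$, and $\av{s\cdot v}-m\cdot v(m)=N(\sigma^2-H)$ by Lemma~\ref{lem:persist}. With $\Lambda=\max(1,\|J\|/\Gamma)$ we conclude that
\begin{equation}\label{eq:energy}
0\le\sigma^2-H-\frac2N\sum_i\kappa_id_i-Y\le\frac{2\Lambda}M,\qquad
Y=\frac{\av{u'\cdot v}-m\cdot v(m)}N .
\end{equation}

If the scores moved continuously with velocity $-v/M$, the chain rule for $|q_i|$ and Lemma~\ref{lem:persist} would give $Y=0$. To estimate the error we consider windows of $L$ rounds and set
\[
X_i(\ell)=\sum_{k=0}^{L-1}u_i(\ell+k+1)\,v_i(s(\ell+k))+M|q_i(\ell+L)|-M|q_i(\ell)| .
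\]
By Lemma~\ref{lem:persist}, $\sum_i\av{X_i}=NLY$.

Fix $i$ and $\ell$, and let $b=v_i(s(\ell))$. For $0\le k\le L$ we compare $Mq_i(\ell+k)$ with the straight line $Q_k=Mq_i(\ell)-kb$. Their largest distance $z$ satisfies $z\le B_i+K_i$, where
\[
B_i=\sum_{k<L}|v_i(s(\ell+k))-b|
\]
and $K_i$ is the largest modulus of the martingale part of $Mq_i(\ell+k)-Mq_i(\ell)$. The line changes sign at most once, so
\[
\Big|\,b\sum_{k=1}^L\sgn Q_k+|Q_L|-|Q_0|\,\Big|\le2|b| .
\]
The signs of $Q_k$ and $q_i(\ell+k)$ can differ only if $|Q_k|\le z$. For $b\ne0$ this happens at most $2z/|b|+1$ times, so exchanging these signs costs at most $4z+2|b|$. Exchanging the end points costs $z$, and replacing $b$ by the current $v_i$ costs $B_i$. Altogether
\[
|X_i|\le6B_i+5K_i+4|b| .
\]

Since $\E|s(\ell+k)-s(\ell)|^2\le4Nk/M$, we have $N^{-1}\sum_i\av{B_i}\le\frac43\Lambda L\sqrt{L/M}$. The martingale increments have conditional variance at most $N\Sigma(s)$, so Doob's inequality gives $\av{K_i}\le2\sigma\sqrt{NL}$. Finally $v_i^2\le N\Sigma(s)$, so $\av{|b|}\le\sigma\sqrt N$. Therefore
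\[
|Y|\le8\Lambda\sqrt{L/M}+14\,\sigma\sqrt{N/L}.
\]
Suppose that $\delta=(\Lambda^2N/M)^{1/4}<1$, and take $L=\lceil N/\delta^2\rceil$. Then $|Y|\le(12+14\sigma)\delta$ and $2\Lambda/M\le2\delta$. Together with \eqref{eq:energy} and \eqref{eq:half} this proves our first result.

\begin{theorem}\label{th:bound}
For every strategy table, every initial state and every $M$ with $\delta=(\Lambda^2N/M)^{1/4}<1$,
\begin{equation}\label{eq:sumrule}
\Big|\sigma^2-H-\frac2N\sum_i\kappa_id_i\Big|\le14(1+\sigma)\delta ,
\end{equation}
and
\begin{equation}\label{eq:bound}
\sigma^2\le H+(1-\phi)(1-\bar m^2)\max_i\kappa_i+14(1+\sigma)\delta .
\end{equation}
\end{theorem}

As $\sigma^2\le N$, the error vanishes for $M\to\infty$ at any fixed table. Agents who choose between their strategies by tossing coins have volatility $\Sigma(0)+N^{-1}\sum_i\kappa_i$, and $H\le\Sigma(0)$. When the $\kappa_i$ are equal, random timing with $M\to\infty$ is thus never worse than coin tossing.

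The bound is attained in the most crowded game of all, with $P=1$, $\xi_i=1$ and $q(0)=0$. Under synchronous adaptation all agents then act alike and $\sigma^2=N$. Under random timing $H=0$, $v(m)=0$ and $Y=\av{u'\cdot s}$. Since $Y\to0$ as $M\to\infty$, we get $2N^{-1}\sum_id_i\to1$ and $\sigma^2\to1$.

\section{Random strategies and the single-agent process}

\subsection{The slow limit}

We now draw the table as in \cite{CMZh,GS}. The pairs $(R_{i,1}^\mu,R_{i,-1}^\mu)$ are independent, each entry is a fair sign, and the two entries agree with probability $\rho\in[0,1)$. The standard game has $\rho=1/2$, and the fully anti-correlated game has $\rho=0$. We take $\Gamma=1/(1-\rho)$. By the \emph{slow limit} we mean any sequence of games with
\[
N\to\infty,\qquad P/N\to\alpha\in(0,\infty),\qquad M/N\to\infty ,
\]
the long-time average being taken first. Below, $\lambda=2\alpha^{-1/2}+\alpha^{-1}$, the symbol $\circ$ denotes the entrywise product, and $\one=(1,\dots,1)^T$.

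\begin{lemma}\label{lem:tables}
The following hold with errors $o(1)$ which tend to zero in probability.
\begin{enumerate}
\item[(a)] $\max_i|J_{ii}-1|=o(1)$ and $\Sigma(0)=\rho+o(1)$.
\item[(b)] $\|W\|\le\lambda+o(1)$. For $\alpha>1$ the least eigenvalue of $J$ is $(1-\alpha^{-1/2})^2+o(1)$.
\item[(c)] $N^{-1}\sum_ih_i^2=\Gamma\rho/\alpha+o(1)$ and $N^{-1}\sum_ih_i^4\le3\Gamma^4/\alpha^2+o(1)$.
\item[(d)] $\|W\circ W-P^{-1}\one\one^T\|=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Hoeffding's inequality and the law of large numbers. The matrix $J$ is a sample covariance matrix of bounded, centred, i.i.d.\ variables of unit variance. Its largest eigenvalue tends to $(1+\alpha^{-1/2})^2$, and for $\alpha>1$ its least eigenvalue tends to $(1-\alpha^{-1/2})^2$ \cite{BY}. With (a) this gives (b).

Given all the $\omega_j$, the non-zero $\xi_i^\mu$ are independent fair signs. The $h_i$ are then independent sums of weighted signs, with variances
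\[
\Gamma^2NP^{-2}\sum_\mu|\xi_i^\mu|\,A^\mu(0)^2\le\Gamma^2\Sigma(0)N/P .
\]
The mean of these variances tends to $\Gamma\rho/\alpha$, since $N^{-1}\sum_i|\xi_i^\mu|\to1-\rho$ uniformly in $\mu$. The fourth moments are at most three times the squared variances, and the eighth moments are bounded. Chebyshev's inequality gives (c).

For (d) let $V=W\circ W-P^{-1}(\one\one^T-I)$, so that $\|V\|^4\le\sum_{ijkl}V_{ij}V_{jk}V_{kl}V_{li}$. The variables $PV_{ij}=PW_{ij}^2-1$, $i\ne j$, have bounded moments of all orders. Terms with a repeated index thus contribute $O(N^3/P^4)$ to the expectation. For distinct indices, $\sqrt P(W_{ij},W_{jk},W_{kl},W_{li})$ converges with all moments to four independent standard Gaussians. Each of these terms therefore has the same expectation $o(P^{-4})$.
\end{proof}

We may accordingly restrict ourselves to sets of tables of probability tending to one, on which these errors tend to zero uniformly. Fix any sequence of such tables, with any initial states. Then $\delta\to0$, and $\sigma$ stays bounded by \eqref{eq:bound}. Theorem~\ref{th:bound} gives, for every $\alpha$ and $\rho$,
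\begin{equation}\label{eq:main}
\sigma^2=H+(1-\rho)(1-r)+o(1)\le H+1-\rho+o(1)\le1+o(1).
\end{equation}
There is thus no regime of high volatility in the slow limit. In the standard game $\sigma^2\le1/2+o(1)$ wherever $H\to0$, which according to the replica theory is the whole phase $\alpha<\alpha_c\approx0.3374$.

\emph{From now on all equalities and inequalities in the derivations are understood up to additive terms which vanish in the slow limit}, at fixed $\alpha$, $\rho$ and fixed single-agent functions.

For each game we choose a finite horizon $\tau\ge NM$ at which $\sigma^2$, $\epsilon$ and $N^{-1}\av{s\cdot Ws}$ are within $1/N$ of their limits. For random vectors we put
\[
(x,y)=N^{-1}\av{x\cdot y}_\tau,\qquad\|x\|_2^2=(x,x).
\]
These are ordinary probability averages. Comparison of \eqref{eq:main} with \eqref{eq:Delta} gives
\begin{equation}\label{eq:Dr}
\Gamma\Delta=\|m\|_2^2-r .
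\end{equation}
From $m\cdot(Jm+h)\le0$ and Lemma~\ref{lem:tables} we also have
\begin{equation}\label{eq:m}
\|m\|_2^2\le\frac{\Gamma\rho}{\alpha\,(1-\alpha^{-1/2})^4}\qquad(\alpha>1).
\end{equation}
Finally, conditioning and the Cauchy--Schwarz inequality show that
\begin{equation}\label{eq:predict}
|(s,y)|\le\epsilon\|y\|_2\quad\text{if each }y_i\text{ is a function of }(q,s_{-i})
\end{equation}
and $\|y\|_2$ stays bounded.

\subsection{Balance equations}

A single-agent function has the form $a(q,s)=a_0(q)+s\,a_1(q)$, with $q\in\mathbb R$ and $s=\pm1$. We call it \emph{regular} if $a_0$ and $a_1$ are bounded, right-continuous, and uniformly continuous between finitely many break points. It is a \emph{test function} if in addition it is continuous in $q$ and has a regular right derivative $a'=\partial_qa$. We identify $a$ with the vector $(a(q_i,s_i))_i$, and multiply vectors componentwise.

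On the time scale $M$, an isolated agent has $\dot q=-s$ and resets $s$ to $u=\sgn q$ at unit rate. Its generator is
\[
\cL a=-s\,a'+(u-s)\,a_1 .
\]
This is a telegraph process of the kind studied in \cite{FGM}. Under its stationary law $\pi$, the score has density $\frac12e^{-|q|}$ and $s$ is an independent fair sign. In the game the agents are coupled through $w=v-s$, which differs from $Ws+h$ by a uniformly vanishing vector.

In what follows $U$ is any sequence of $N\times N$ matrices with zero diagonal and bounded norm. It may depend on the table, but not on the state. We use Schur's inequality $\|W\circ U\|\le\|W\|\|U\|$ without comment.

\begin{lemma}\label{lem:balance}
For test functions $a$ and $g$,
\begin{equation}\label{eq:balance}
(\cL a,Ug)+(a,U\cL g)=(wa',Ug)+(a,U(wg')).
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a smooth function on $\mathbb R^N\times[-1,1]^N$ which is affine in each $s_i$. Suppose that $F$, and its first two derivatives along every direction in $[-1,1]^{2N}$, are bounded uniformly in $N$. A score update changes $F$ on average by $-\gamma\,v\cdot\nabla_qF+O(\gamma^2N\Sigma(s))$.

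Let $\hat q$ be the updated scores, $\hat u=\sgn\hat q$, and $\hat s$ the revised strategies. Given $(\hat q,s)$, the components of $\hat s$ are independent with mean $\bar s=s+\gamma(\hat u-s)$. The revisions therefore change $F$ on average by
\begin{align*}
F(\hat q,\bar s)-F(\hat q,s)&=\gamma\,(\hat u-\bar s)\cdot\nabla_sF(\hat q,\bar s)+O(\gamma^2)\\
&=\gamma\,\E\big[(\hat u-\hat s)\cdot\nabla_sF(\hat q,\hat s)\,\big|\,\hat q,s\big]+O(\gamma^2).
\end{align*}
The last step holds because the expression being averaged is again affine in each $\hat s_i$. Summing over rounds, we obtain
\begin{equation}\label{eq:gen}
\big\langle-v\cdot\nabla_qF+(u-s)\cdot\nabla_sF\big\rangle_\tau=O\Big(\frac M\tau+\frac{1+N\sigma^2}M\Big)\to0 .
\end{equation}
For smooth $a,g$ with bounded derivatives, the choice $F=a\cdot Ug/N$ gives \eqref{eq:balance}.

To allow break points, fix $q_0$ and $\zeta>0$. Take a smooth non-decreasing $\beta$ with bounded derivatives, $|\beta|\le2\zeta$, and $\beta'\ge1$ on $[q_0-\zeta,q_0+\zeta]$. Since $|v|=O(\sqrt N)$, we may use $F=v(s)\cdot\beta(q)/N$ in \eqref{eq:gen}. This yields
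\[
\|v\,1_{|q-q_0|\le\zeta}\|_2^2\le(v^2,\beta')=(J(u-s),\beta)\le4\|J\|\zeta .
\]
Now mollify $a$ and $g$ on the scale $\zeta$. As $\zeta\to0$ the functions converge uniformly. The errors in their derivatives are bounded, and tend to zero uniformly outside the $\zeta$-neighbourhoods of the break points. Derivatives enter the difference of the two sides of \eqref{eq:balance} only through $va'$ and $vg'$. By the last estimate the total error vanishes if we take the slow limit first and $\zeta\to0$ afterwards.
\end{proof}

In the rest of this section the constants in $O(\cdot)$ depend only on the suprema of the single-agent functions and, for test functions, of their first derivatives.

The coupling terms in \eqref{eq:balance} involve three agents. They reduce to two-agent terms: for regular $a$ and $g$,
\begin{equation}\label{eq:contract}
(wa,Ug)=(a,(W\circ U)(sg))+(ha,Ug)+O(\epsilon\lambda\|U\|).
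\end{equation}
Indeed, in $\sum_{ijk}W_{ik}s_ka_iU_{ij}g_j$ the terms with $j=k$ give the first term on the right. The others sum to $s\cdot y$, where
\[
y_k=\sum_iW_{ki}a_i\sum_{j\ne k}U_{ij}g_j=[W(a\,Ug)]_k-g_k\sum_iW_{ki}a_iU_{ik}.
\]
The first form shows that $y_k$ does not depend on $s_k$, as $W_{kk}=0$. The second gives $\|y\|_2\le2\lambda\|U\|\|a\|_\infty\|g\|_\infty$. Hence \eqref{eq:predict} applies.

Next let $a(q)$ be regular with $\pi(a)=0$. As in Stein's method \cite{Stein}, define
\[
k_a(q)=e^{|q|}\int_q^\infty a(x)e^{-|x|}\,dx=-e^{|q|}\int_{-\infty}^qa(x)e^{-|x|}\,dx .
\]
Then $|k_a|\le\|a\|_\infty$ and $k_a'=uk_a-a$, so $k_a$ is a test function and $\cL(sk_a)=a-sk_a$. Integration by parts gives $\pi(k_a)=\pi(qa)$. For a test function $g(q)$, Lemma~\ref{lem:balance} applied to $sk_a$ and $g$ reads
\begin{equation}\label{eq:stein1}
(a,Ug)=(sk_a,Ug)+(sk_a,U(sg'))+(wsk_a',Ug)+(wg',U^T(sk_a)).
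\end{equation}
The first two terms on the right are $O(\epsilon\|U\|)$ by \eqref{eq:predict}. We apply \eqref{eq:contract} to the other two. The leading part of the third term is $(sk_a',(W\circ U)(sg))$, which is $O(\epsilon\lambda\|U\|)$ by \eqref{eq:predict}. Only that of the fourth survives, and
\begin{equation}\label{eq:stein2}
(a,Ug)=(k_a,(W\circ U)g')+O(\eta\|U\|),\qquad\eta=(1+\lambda)\epsilon+\sqrt{\Gamma\rho/\alpha}.
\end{equation}

\begin{lemma}\label{lem:factor}
For a regular function $a$ and a test function $g$, both of which may depend on $s$,
\begin{align}
(a,Ug)&=\pi(a)\pi(g)\,(\one,U\one)+O(\eta\|U\|+\|W\circ U\|),\label{eq:f1}\\
(a,(W\circ W)g)&=\alpha^{-1}\big[\pi(a)\pi(g)+O(\eta)\big],\label{eq:f2}\\
\|a\|_2^2&=\pi(a^2)+O(\eta).\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
The parts of $a$ and $g$ proportional to $s$ contribute $O(\epsilon\|U\|)$ by \eqref{eq:predict}. The rest is
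\[
(a_0-\pi(a),Ug_0)+\pi(a)\,(g_0-\pi(g),U^T\one)+\pi(a)\pi(g)\,(\one,U\one).
\]
Applying \eqref{eq:stein2} to the first two terms gives \eqref{eq:f1}. For $U=(\one\one^T-I)/N$ we have $W\circ U=W/N$, so that $(a,N^{-1}\one\one^Tg)=\pi(a)\pi(g)+O(\eta)$. With Lemma~\ref{lem:tables}(d) this gives \eqref{eq:f2}. Applied to $a^2$ and $g=1$ it gives \eqref{eq:f3}.
\end{proof}

\section{The fully anti-correlated case}

For $\rho=0$ we have $H=0$, and \eqref{eq:main} and \eqref{eq:reps} give $\sigma^2=1-r\le1-\frac{27}{32}\epsilon^2$. The random trading value can thus be reached only if $\epsilon\to0$. We now show that the symmetry of $W$ rules this out.

For the moment keep $\rho$ general. Take $U=W$ in \eqref{eq:stein2}, and use \eqref{eq:f2} and $\alpha^{-1}\le\lambda$. For test functions $a(q)$ and $g(q)$ with $\pi(a)=0$ we get
\[
(a,Wg)=\alpha^{-1}\pi(qa)\,\pi(g')+O(\eta\lambda).
\]
The left side is symmetric in $a$ and $g$. The leading term on the right would be symmetric if the scores were Gaussian under $\pi$, but they are not. We have $\pi(\cos nq)=1/(1+n^2)$ and $\pi(q\sin nq)=2n/(1+n^2)^2$, so
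\[
(\sin q,W\sin2q)=\frac1{5\alpha}+O(\eta\lambda),\qquad
(\sin2q,W\sin q)=\frac2{25\alpha}+O(\eta\lambda).
\]
These two quantities are equal. Hence there is an absolute constant $c_1>0$ with
\begin{equation}\label{eq:eta}
\eta\ge\frac{c_1}{\alpha\lambda}=\frac{c_1}{1+2\sqrt\alpha}.
\end{equation}

For $\rho=0$ we have $\eta=\epsilon\,(1+\sqrt\alpha)^2/\alpha$. It follows that $\epsilon\ge\frac12c_1\alpha(1+\sqrt\alpha)^{-3}$, and so $\epsilon^2\ge c_1^2\alpha^2/(32(1+\alpha)^3)$.

The argument tolerates a small positive $\rho$. If $\alpha>1$ and $\sqrt{\Gamma\rho}\le c_1/6$, then \eqref{eq:eta} and $1+\lambda\le4$ give $\epsilon\ge c_1/(24\sqrt\alpha)$. By \eqref{eq:reps}, \eqref{eq:Dr} and \eqref{eq:m},
\[
\alpha\Gamma\Delta\le\frac{\Gamma\rho}{(1-\alpha^{-1/2})^4}-\frac{27}{32}\Big(\frac{c_1}{24}\Big)^2 .
\]
Reducing the constants to absorb the vanishing errors, we have proved the following.

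\begin{theorem}\label{th:strict}
There is an absolute constant $c_0>0$ such that, in the slow limit, the following hold for all initial states with probability tending to one over the table.
\begin{enumerate}
\item[(a)] If $\rho=0$ and $\alpha>0$, then
\[
\sigma^2\le1-c_0\,\frac{\alpha^2}{(1+\alpha)^3}.
\]
\item[(b)] If $\alpha>1$ and $\rho\le c_0(1-\alpha^{-1/2})^4$, then $\Delta\le-c_0/\alpha$.
\end{enumerate}
\end{theorem}

The ratio $M/N$ may diverge arbitrarily slowly. By a diagonal argument there is therefore, for each $\alpha$, a constant $K$ such that the bound in (a) holds for all $M\ge KN$, with probability tending to one as $N\to\infty$. For such $M$ a volatility below the random trading value is a systematic effect, and it survives the thermodynamic limit.

\section{Comparison with the on-line formula at large $\alpha$}

We now fix $\rho\in[0,1)$ and compute $\Delta$ to leading order in $1/\alpha$. Throughout, $\alpha\ge4$ and the constants in $O(\cdot)$ depend only on $\rho$.

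\subsection{Reduction to a two-agent average}

Let $D=(s,Ws)$. By \eqref{eq:m} we have $\|m\|_2=O(\alpha^{-1/2})$, so
\begin{equation}\label{eq:DD}
\Gamma\Delta=D-(m,Wm)=D+O(\alpha^{-3/2}).
\end{equation}
Also $|D|\le\epsilon\lambda$ by \eqref{eq:predict}. Equations \eqref{eq:reps} and \eqref{eq:Dr} then give $\frac{27}{32}\epsilon^2\le\epsilon\lambda+O(\alpha^{-1})$. Thus
\begin{equation}\label{eq:small}
\epsilon,\ \eta,\ \lambda,\ \|w\|_2=O(\alpha^{-1/2}).
\end{equation}

Let $\Pi$ be the projection on the cube. As a minimiser, $m$ satisfies $m=\Pi(m-v(m))=\Pi(-h-(J-I)m)$. Hence
\[
\|m+h\|_2\le\lambda\|m\|_2+\|h-\Pi h\|_2=O(\alpha^{-1}),
\]
where we used $|h_i-(\Pi h)_i|\le h_i^2$ and Lemma~\ref{lem:tables}(c). So $(h,m)=-\Gamma\rho/\alpha+O(\alpha^{-3/2})$, and
\begin{equation}\label{eq:sD}
\sigma^2=\Sigma(0)+\frac{1+2(h,m)+D}\Gamma=1-\frac{2\rho}\alpha+(1-\rho)D+O(\alpha^{-3/2}).
\end{equation}

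\subsection{Correlation and response of a single agent}

For $t\ge0$ let $\theta=\max(t-|q|,0)$ and
\[
f_t(q,s)=g_t(q)+s\,n_t(q),\qquad g_t=u\,(e^{-\theta}-e^{-t}),\qquad n_t=e^{-t}-\theta e^{-\theta}.
\]
These are test functions, with $|g_t|,|n_t|,|g_t'|,|n_t'|\le1$, $f_0=s$ and $\pi(f_t)=0$. For $t\ne|q|$ direct differentiation gives
\[
\partial_tf_t=\cL f_t=(u-s)e^{-t}+(s\theta-s-u)\,e^{-\theta}\,1_{|q|<t}.
\]
Thus $f_t$ solves the backward equation for the mean strategy of an isolated agent. The associated response and correlation functions are
\[
G(t)=\pi(f_t')=te^{-t},\qquad C(t)=\pi(sf_t)=(1-t^2/2)\,e^{-t},
\]
and
\begin{equation}\label{eq:GC}
\int_0^\infty G(t)C(t)\,dt=\frac14-\frac3{16}=\frac1{16}.
\end{equation}

For any $T>0$ we have the identity
\begin{equation}\label{eq:duhamel}
D=(f_T,Wf_T)-2\int_0^T(\cL f_t,Wf_t)\,dt .
\end{equation}
By Lemma~\ref{lem:balance}, \eqref{eq:contract}, \eqref{eq:f2} and \eqref{eq:small},
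\[
(\cL f_t,Wf_t)=(wf_t',Wf_t)=\frac{G(t)C(t)}\alpha+(hf_t',Wf_t)+O(\alpha^{-3/2}).
\]
To bound the term containing $h$, let $\tilde h$ be $h$ with its entries truncated at $\pm\alpha^{-1/4}$. Lemma~\ref{lem:tables}(c) gives $\|h-\tilde h\|_2=O(\alpha^{-3/4})$, so replacing $h$ by $\tilde h$ costs $O(\alpha^{-5/4})$. The matrix $U=\operatorname{diag}(\tilde h)W$ has norm $O(\alpha^{-3/4})$. Since $\pi(f_t)=0$, equation \eqref{eq:f1} gives $(f_t',Uf_t)=O(\alpha^{-5/4})$. Hence
\begin{equation}\label{eq:integrand}
(\cL f_t,Wf_t)=\frac{G(t)C(t)}\alpha+O(\alpha^{-5/4}),
\end{equation}
with a constant independent of $t$. The left side is bounded uniformly in $t$ and $N$. By dominated convergence, the omitted errors still vanish after integration over $[0,T]$.

It remains to bound the first term of \eqref{eq:duhamel}. Write $g=g_T$ and $k=k_g$, noting that $\pi(g)=0$. Then
\[
(f_T,Wf_T)=(g,Wg)+(sn_T,W(g+f_T)).
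\]
By \eqref{eq:predict} the last term has modulus at most $\epsilon\lambda\|g+f_T\|_2$. For the first we use \eqref{eq:stein1} with $a=g$ and $U=W$. We bound its first two terms by \eqref{eq:predict} and the other two by the Cauchy--Schwarz inequality. Since $|k|\le1$, $|k'|\le2$ and $|g'|\le1$,
\[
|(g,Wg)|\le\epsilon\lambda\|g\|_2+\epsilon\lambda\|k\|_2+2\lambda\|w\|_2\|g\|_2+\lambda\|w\|_2\|k\|_2 .
\]
With \eqref{eq:f3} and \eqref{eq:small} this gives
\[
\alpha\,(f_T,Wf_T)=O\big(\nu(T)+\alpha^{-1/4}\big),\qquad\nu(T)^2=\pi(f_T^2+g^2+k^2).
\]
As $T\to\infty$ the bounded functions $f_T$, $g$ and $k$ tend to zero pointwise, so $\nu(T)\to0$. Inserting this and \eqref{eq:integrand} in \eqref{eq:duhamel}, we find
\[
\alpha D=-2\int_0^TG(t)C(t)\,dt+O\big(\nu(T)+(1+T)\alpha^{-1/4}\big).
\]
For $T=\log\alpha$ the right side tends to $-1/8$ as $\alpha\to\infty$, by \eqref{eq:GC}. Equations \eqref{eq:DD} and \eqref{eq:sD} now give our last result.

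\begin{theorem}\label{th:large}
For each $\rho\in[0,1)$ there is a function $e_\rho(\alpha)$, tending to zero as $\alpha\to\infty$, with the following property. In the slow limit at any $\alpha\ge4$, with probability tending to one over the table and for all initial states,
\[
\Big|\Delta+\frac{1-\rho}{8\alpha}\Big|\le\frac{e_\rho(\alpha)}\alpha,\qquad
\Big|\sigma^2-1+\frac{1+15\rho}{8\alpha}\Big|\le\frac{e_\rho(\alpha)}\alpha .
\]
\end{theorem}

The replica formula, which fits simulations of the on-line game \cite{CMZh,GS}, is
\[
\sigma^2=\frac{\rho+(1-\rho)c}{(1+\chi)^2}+(1-\rho)(1-c).
\]
Here the persistent correlation is $c=O(\alpha^{-1})$ and the susceptibility is $\chi=\alpha^{-1}+O(\alpha^{-2})$. The formula therefore expands as $1-2\rho/\alpha+O(\alpha^{-2})$. Slow random timing lies below it by $(1-\rho)/(8\alpha)$ to leading order. In the standard game the coefficient of $-1/\alpha$ changes from $1$ to $17/16$, and in the fully anti-correlated game from $0$ to $1/8$. Differences of this size are easily missed in simulations.

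\section{Concluding remarks}

We have shown that the volatility of the randomly timed MG is governed by two balance laws. The balance of $\Sigma$ ties the fluctuations to the frequency of switches, and the balance of entropy limits that frequency. Neither uses the distribution of the strategies or a distinction between ergodic and non-ergodic phases.

For random strategies in the slow limit the consequences are as follows. (a) The volatility is at most $H+1-\rho$ for all $\alpha$ and all initial conditions. A change of timing alone thus removes the large fluctuations of the crowded game. (b) Fully anti-correlated agents do strictly better than random trading at every $\alpha$. (c) At large $\alpha$ the covariances omitted in the replica theory contribute $-(1-\rho)/(8\alpha)$ to leading order, so the timing of adaptation matters even far above the transition.

Some questions remain open. (i) Our constants do not reach the particular value $M=10P$ simulated in \cite{GS}, and we do not describe the crossover at moderate $M/N$. (ii) We have proved $\Delta<0$ for large $\alpha$, and for $\alpha>1$ with small $\rho$, but not throughout the ergodic phase. (iii) At finite $\alpha$ we have only bounds on the volatility. (iv) The entropy argument uses the independence of the information from the state, and does not cover real market histories.

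\end{document}
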